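# A Kneser–Poulsen theorem for planar Brownian motion with application to receptor clustering in the synaptic cleft

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time course of receptor activation in a synaptic cleft depends on how the receptors are arranged. We prove an exact comparison between arrangements. Consider finitely many circular receptors of arbitrary radii on the floor of a reflecting slab of arbitrary height, and Brownian particles released uniformly on a horizontal plane. If the centers are rearranged so that no distance between them increases, then the mean number of particles captured before any given time does not increase. The two arrangements need not be joined by a continuous contraction. The same holds in a finite, uniformly filled cylinder that opens laterally onto a bath, provided no center moves away from the axis. Both results come from an extension of the planar Kneser–Poulsen theorem to disks displaced by a Brownian motion observed at arbitrary times. In particular, contracting the centers of a finite union of disks cannot increase the expected area of its Wiener sausage. Finally, we extend the narrow escape formula of Reingruber and Holcman for a wide cylinder to several receptors, and show that its effective target radius is also monotone.

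## 1. Introduction

The narrow escape time (NET) is the mean time a Brownian particle needs to find a small absorbing target on an otherwise reflecting boundary. Reingruber and Holcman [16] computed it for a flat cylinder, which is the usual model of the synaptic cleft. For radius $R$, height $h$, volume $|V|$, diffusion constant $D$ and one central target of radius $a\ll R$, they found

$$
\tau\approx\frac{|V|}{aD}\frac{a_0(h/a)}{\sqrt2}+\frac{R^2}{8D}\Big(4\ln\frac Ra-3\Big),\tag{1}
$$

where $a_0$ is obtained from an infinite linear system. Their method needs radial symmetry. They left open how the positions and the clustering of several targets affect the synaptic current.

Nearby targets compete for the same particles, so one expects clustering to slow down capture. This effect has been quantified by asymptotic expansions for small targets [4, 7, 11, 13] and by numerical methods [5]. For the steady flux to two equal balls in space, monotonicity in their distance was proved by Eremenko [10], and Solynin [17] surveys the problem for more balls. However, a synaptic response is transient, and the receptors of a cluster are not far apart compared to their size.

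The goal of this paper is a comparison that holds at all times and for all sizes. We call $\mathbf q=(q_1,\dots,q_N)$ a *contraction* of $\mathbf p=(p_1,\dots,p_N)$ if

$$
|q_i-q_j|\le |p_i-p_j|\qquad\text{for all } i,j .
$$

The Kneser–Poulsen conjecture states that contracting the centers of a family of balls cannot increase the volume of their union. It was proved for continuous contractions by Csikós [9], and for all contractions in the plane by Bezdek and Connelly [6]. Recent progress in higher dimensions is in [3, 18]. Our first result adds Brownian motion to the planar theorem. We write $B(c,r)$ for an open ball and $|\cdot|$ for volume.

**Theorem 1.** *Let $W$ be a planar Brownian motion, and let $\mathbf q$ be a contraction of $\mathbf p$ in $\mathbb R^2$. For all radii $r_i>0$ and all times $t_i\ge0$,*

$$
\mathbb E\Big|\bigcup_i B(q_i+W_{t_i},r_i)\Big|\le \mathbb E\Big|\bigcup_i B(p_i+W_{t_i},r_i)\Big|,\tag{2}
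$$

*and the reverse inequality holds for the intersections.*

When all times are equal, this is the theorem of [6]. It does not follow from [6] path by path, because the displaced centers are in general no longer contracted. The closest probabilistic results that we know are the inequality of Peres and Sousi [15], which covers (2) in every dimension when all the $q_i$ coincide, and the entropy and internal energy inequalities of Aishwarya and Li [1, 2] for a single Gaussian convolution.

In the second part we return to the cleft. Particles diffuse in the slab $\mathbb R^2\times[0,h]$, whose faces are reflecting except for the absorbing receptors $B(p_i,a_i)\times\{0\}$. The receptors may overlap. Let $T$ be the time of absorption. For a release with unit density at height $z$, the mean number of particles captured before time $t$ is

$$
\mathcal N_{\mathbf p}(t,z)=\int_{\mathbb R^2}\Pr\nolimits_{(x,z)}(T<t)\,dx .
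$$

We also consider the cylinder $|x|<R$, with a concentration that equals one initially and is held at one on the lateral boundary. Let $\mathcal U_{\mathbf p}(t)$ be the mean number of particles that its receptors absorb before time $t$.

**Theorem 2.** *Let $h>0$ and $a_1,\dots,a_N>0$, and let $\mathbf q$ be a contraction of $\mathbf p$ in $\mathbb R^2$.*

*(a) For all $t>0$ and $z\in[0,h]$, we have $\mathcal N_{\mathbf q}(t,z)\le\mathcal N_{\mathbf p}(t,z)$.*

*(b) If moreover $|q_i|\le|p_i|<R-a_i$ for all $i$, then $\mathcal U_{\mathbf q}(t)\le\mathcal U_{\mathbf p}(t)$ for all $t>0$.*

Finally, let one particle start uniformly in the cylinder. Let $\tau$ be its NET when the lateral boundary is reflecting, and let $P$ be the probability that it reaches a receptor before the lateral boundary.

**Theorem 3.** *Fix $h$, the radii and the centers. There is a length $a_{\rm eff}(\mathbf p)>0$ such that, as $R\to\infty$,*

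$$
\tau=\frac{R^2}{2D}\Big(\ln\frac{R}{a_{\rm eff}(\mathbf p)}-\frac34\Big)+O(1),\qquad
P=\frac{1+O(R^{-2})}{2\ln\big(R/a_{\rm eff}(\mathbf p)\big)} .\tag{3}
$$

*If $\mathbf q$ is a contraction of $\mathbf p$, then $a_{\rm eff}(\mathbf q)\le a_{\rm eff}(\mathbf p)$.*

Several ingredients of the proof are borrowed. As in [6], we connect the two configurations in two more dimensions. The way we lift the heat flow to these dimensions is the dimensional reduction of Parisi and Sourlas [14], written without anticommuting variables. Monotone extensions of the velocities of the centers, and Gaussian smoothing of a continuity equation, appear in [1].

The difficulty is that the lifted heat flow does not preserve positivity. The new step resolves this by giving up the exact solution at the contracted end. We truncate the lifted density, collect the mass that is lost during the contraction, and carry it along the motion back to the plane.

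## 2. Mean number of captures by a finite sequence of balls

We first prove a result that contains Theorem 1 and allows for a lateral boundary. Let $W$ be a Brownian motion in $\mathbb R^d$, $d\ge1$, with $W_0=0$. After rescaling time, we may take its generator to be $\Delta$. Fix balls $B(p_i,r_i)$ and times $0\le t_1\le\dots\le t_N$, and declare each ball to be either a *target* or a *rim*.

A particle follows $x+W_t$ and is initially active. For $i=1,\dots,N$, in this order, we inspect its position at time $t_i$.

- If ball $i$ is a target and the particle is active and inside it, we count one capture. The particle becomes inactive and keeps moving.
- If ball $i$ is a rim and the particle is outside its closure, the particle becomes or remains active.

Let

$$
A(\mathbf p)=\int_{\mathbb R^d}\mathbb E[\text{number of captures}]\,dx .
$$

We compare two configurations under the following hypothesis.

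**(H)** There are $C^1$ curves $\gamma_i:[0,1]\to\mathbb R^{d+2}$ from $(p_i,0)$ to $(q_i,0)$ such that all distances $|\gamma_i-\gamma_j|$ are nonincreasing.

**Theorem 4.** *If (H) holds, then $A(\mathbf q)\le A(\mathbf p)$.*

For $d=2$, every contraction satisfies (H). Indeed, following [6, Lemma 1], take

$$
\gamma_i(\theta)=\Big(\frac{p_i+q_i}2+\cos\pi\theta\,\frac{p_i-q_i}2,\ \sin\pi\theta\,\frac{p_i-q_i}2\Big).
$$

Then $2|\gamma_i-\gamma_j|^2=(1+\cos\pi\theta)|p_i-p_j|^2+(1-\cos\pi\theta)|q_i-q_j|^2$, which is nonincreasing.

To deduce Theorem 1, order the disks by their times and replace $W$ by $-W$. If all disks are targets, $A$ is the expected area of the union. If $N\ge2$ and only the first and last disks are targets, the number of captures is almost everywhere $\chi_1+\chi_N-\chi_1\chi_2\cdots\chi_N$, where $\chi_i$ indicates that the particle is in disk $i$ at time $t_i$. Then $A$ is a constant minus the expected area of the intersection.

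The rest of this section proves Theorem 4.

### 2.1 Equation for the density of active particles

We first smooth the balls. Let $g_i:[0,\infty)\to(0,1]$ be smooth, nondecreasing, and equal to one for large arguments. Given the path, declare the particle to be outside ball $i$ with probability $g_i(|x+W_{t_i}-p_i|^2)$, independently for each $i$.

The conditional mean number of captures is a fixed polynomial in these $N$ probabilities. It is Lipschitz on $[0,1]^N$ and vanishes at $(1,\dots,1)$. Hence $A$ is continuous with respect to the functions $1-g_i(|\cdot|^2)\in L^1(\mathbb R^d)$. By continuity of translations in $L^1$, it is also continuous in the centers and the times. It therefore suffices to treat smooth balls and distinct times.

Put $s_i=t_{i+1}-t_i>0$ for $i<N$, $s_N=1$, and $\delta=\frac12\prod_i g_i(0)$. By mollifying $\max(F,\delta/2)$, choose a smooth convex function $\phi$ on $\mathbb R$ with

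$$
\phi\ge0,\qquad 0\le\phi'\le1,\qquad \phi(F)=F\ \text{ for } F\ge\delta .
$$

Define

$$
G_i(Q,F)=\begin{cases} g_i(Q)\,\phi(F)&\text{for a target},\\ g_i(Q)+(1-g_i(Q))F&\text{for a rim}.\end{cases}
$$

The density $S_{i-1}$ of active particles just before time $t_i$ satisfies

$$
S_0=1,\qquad S_i=e^{s_i\Delta}\,G_i(|\cdot-p_i|^2,S_{i-1}).\tag{4}
$$

The Markov property gives this recursion with $F$ in place of $\phi(F)$. Its solution stays in $[2\delta,1]$, so inserting $\phi$ changes nothing.

Every capture is either followed by a reactivation or leaves the particle inactive at the end. Thus

$$
A(\mathbf p)=\int(1-S_N)\,dx+\sum_{i\text{ rim}}\int g_i(|x-p_i|^2)(1-S_{i-1})\,dx.\tag{5}
$$

### 2.2 A contracting flow in two more dimensions

Write $n=d+2$, $X=(x,y)\in\mathbb R^d\times\mathbb R^2$ and $\Pi=\{y=0\}$. The motion of the centers is parametrized by $\theta$, which is unrelated to physical time.

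**Lemma 5.** *Assume (H) and let $\varepsilon>0$. There is a continuous vector field $v(\theta,X)$ on $[0,\infty)\times\mathbb R^n$, Lipschitz in $X$ uniformly in $\theta$, such that:*

*(i) $(v(\theta,X)-v(\theta,X'))\cdot(X-X')\le0$ for all $\theta,X,X'$;*

*(ii) $v(\theta,X)=(0,-y)$ for $\theta\ge2$;*

*(iii) the trajectory $c_i(\theta)$ of $v$ starting at $(p_i,0)$ tends to a point $(q_i',0)$ with $|q_i'-q_i|\le\varepsilon$.*

*Proof.* Reparametrize the curves so that $\dot\gamma_i(1)=0$, and keep them constant for $\theta\ge1$. Two curves that meet coincide afterwards, so they have the same velocity where they meet.

Fix $\theta_0\in[0,1]$. Set $X_i=\gamma_i(\theta_0)$ and $u_i=\dot\gamma_i(\theta_0)-\kappa X_i$, where $\kappa>0$ and $\kappa|X_i|<\varepsilon/2$. Whenever $X_i\ne X_j$, we have $(u_i-u_j)\cdot(X_i-X_j)<0$. So the map $X_i\mapsto X_i+\sigma u_i$ is well defined and 1-Lipschitz for small $\sigma>0$. By Kirszbraun's theorem [12], it extends to a 1-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$.

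The field $u=(f-\mathrm{id})/\sigma$ is Lipschitz and satisfies (i). It also satisfies $|u(\gamma_i(\theta))-\dot\gamma_i(\theta)|<\varepsilon/2$ for all $i$ and all $\theta$ in a neighborhood of $\theta_0$, which we take inside $[0,2)$. On $(1,\infty)$, the field $(0,-y)$ has the same properties with zero error.

Finitely many of these intervals cover $[0,\infty)$. A partition of unity in $\theta$ then gives a field $v$ with (i) and (ii). By (i),

$$
\tfrac12\tfrac{d}{d\theta}|c_i-\gamma_i|^2\le|c_i-\gamma_i|\,|v(\theta,\gamma_i)-\dot\gamma_i| .
$$

The last factor is at most $\varepsilon/2$ and vanishes for $\theta\ge2$. Together with (ii), this proves (iii). ∎

We fix such a field, and denote by $\Phi_{\sigma,\theta}$ its flow from $\sigma$ to $\theta\ge\sigma$. Every trajectory converges to a point of $\Pi$, and its distance to $c_1$ is nonincreasing. Hence the trajectories that start in a given bounded set, at any value of $\sigma$, stay in one bounded set and have uniformly bounded velocities.

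### 2.3 Lifted densities

For vectors $m=(m_0,m_1,m_2,m_3)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R$, we use the symmetric bilinear form

$$
\langle m,m'\rangle=m_1\cdot m_2'+m_2\cdot m_1'-m_0m_3'-m_3m_0' .
$$

Let $\mathcal K_\theta$ be the closed convex cone generated by $e_*=(0,0,0,-1)$ and the vectors

$$
e(\theta,X)=\big(1,\ X,\ v(\theta,X),\ X\cdot v(\theta,X)\big),\qquad X\in\mathbb R^n .
$$

We have $\langle e_*,e_*\rangle=0$, $\langle e_*,e(\theta,X)\rangle=1$, and

$$
\langle e(\theta,X),e(\theta,X')\rangle=-(X-X')\cdot(v(\theta,X)-v(\theta,X'))\ge0 .
$$

Therefore

$$
m_0\ge0\quad\text{and}\quad\langle m,m'\rangle\ge0\qquad\text{for all } m,m'\in\mathcal K_\theta.\tag{6}
$$

We consider triples $(F,w,J)$ of functions of $(\theta,X)$, where $F$ and $w$ are scalar and $J$ takes values in $\mathbb R^n$. To each triple we attach

$$
m=\big(w,\ wX-\tfrac12\nabla F,\ J,\ X\cdot J+\tfrac12\partial_\theta F\big),\qquad \zeta=\partial_\theta w+\nabla\cdot J,\tag{7}
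$$

with $\nabla$ acting on $X$. For two triples, direct substitution gives

$$
-2\langle m,m'\rangle=(w\,\partial_\theta+J\cdot\nabla)F'+(w'\partial_\theta+J'\cdot\nabla)F.\tag{8}
$$

The basic example is $(Q,1,\dot c)$, where $c$ is a trajectory of $v$ and $Q=|X-c(\theta)|^2$. It has $m=e(\theta,c(\theta))$, $\langle m,m\rangle=0$ and $\zeta=0$.

We call a triple *admissible* if it has the following properties.

**(A1)** The functions $1-F$, $w$, $J$, their first derivatives in $X$, and $\partial_\theta F$, $\partial_\theta w$ are continuous and bounded by $Ce^{-|X|}$, with $C$ independent of $\theta$.

**(A2)** $F\le1$ and $m(\theta,X)\in\mathcal K_\theta$ everywhere.

**(A3)** $F$, $\nabla F$ and $w$ converge uniformly as $\theta\to\infty$. At both ends $\theta=0$ and $\theta=\infty$, we have $\nabla_yF=2wy$, that is, $m_1\in\Pi$.

**(A4)** $\zeta\ge0$.

We write $F^0(x)$ and $F^\infty(x)$ for the restrictions of $F$ to $\Pi$ at the two ends.

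**Lemma 6.** *Assume (A1) and (A3). For $\theta\in\{0,\infty\}$ and $s>0$,*

$$
\int_{\mathbb R^n}w\,dX=\pi\int_{\mathbb R^d}(1-F^\theta)\,dx,\qquad
\big[e^{s\Delta_X}(F-4sw)\big]\Big|_\Pi=e^{s\Delta_x}F^\theta .
$$

*Proof.* In polar coordinates for $y$, (A3) gives $\partial_\rho F=2\rho w$. Hence

$$
\partial_\rho\big(e^{-b\rho^2}F\big)=2\rho\, e^{-b\rho^2}(w-bF).
$$

Integrate over $\rho>0$ and over the angle. For $b=0$ we get $\int w\,dy=\pi(1-F^\theta(x))$. For $b=1/(4s)$ we get

$$
\frac1{4\pi s}\int e^{-|y|^2/4s}(F-4sw)\,dy=F^\theta(x).
$$

Now integrate the first identity in $x$, and apply $e^{s\Delta_x}$ to the second. ∎

Since $\int\nabla\cdot J\,dX=0$, it follows that an admissible triple satisfies

$$
M(F):=\int_{\mathbb R^d}(F^0-F^\infty)\,dx=\frac1\pi\int_0^\infty\!\!\int_{\mathbb R^n}\zeta\,dX\,d\theta<\infty.\tag{9}
$$

### 2.4 One step of capture and diffusion

**Proposition 7.** *Let $(F,w,J)$ be admissible and let $1\le i\le N$. There is an admissible triple $(\hat F,\hat w,\hat J)$ with*

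$$
\hat F^0=e^{s_i\Delta}G_i(|\cdot-p_i|^2,F^0),\qquad
\hat F^\infty\le e^{s_i\Delta}G_i(|\cdot-q_i'|^2,F^\infty).\tag{10}
$$

*For a rim, the second relation is an equality. For a target, $M(\hat F)\le M(F)$.*

*Proof.* We drop the index $i$, and write $Q=|X-c(\theta)|^2$ and $e_c=e(\theta,c(\theta))$.

*Step 1: the effect of the ball.* Evaluating $G$ and its partial derivatives at $(Q,F)$, set

$$
\tilde F=G,\qquad \tilde w=G_Q+G_F\,w,\qquad \tilde J=G_Q\,\dot c+G_F\,J .
$$

For large $|X|$ we have $g(Q)=1$ and $F>\delta$, uniformly in $\theta$. So outside a fixed ball, the new triple equals $(F,w,J)$ for a target and $(1,0,0)$ for a rim. It therefore satisfies (A1). It also satisfies (A3), because $c(0)$ and $c(\infty)$ lie in $\Pi$.

The chain rule, (8) and $\langle e_c,e_c\rangle=0$ give

$$
\tilde m=G_Q\,e_c+G_F\,m,\qquad
\tilde\zeta=G_F\,\zeta-2G_{QF}\langle e_c,m\rangle-G_{FF}\langle m,m\rangle.\tag{11}
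$$

The derivatives are as follows.

| | $G_Q$ | $G_F$ | $G_{QF}$ | $G_{FF}$ |
|---|---|---|---|---|
| target | $g'\phi\ge0$ | $g\phi'\in[0,1]$ | $g'\phi'\ge0$ | $g\phi''\ge0$ |
| rim | $g'(1-F)\ge0$ | $1-g\ge0$ | $-g'\le0$ | $0$ |

In both cases $\tilde m\in\mathcal K_\theta$ and $\tilde F\le1$, which is (A2). Only (A4) may fail. Define

$$
\eta=2G_{QF}\langle e_c,m\rangle+G_{FF}\langle m,m\rangle\ \text{ for a target},\qquad \eta=0\ \text{ for a rim}.
$$

By (6) and (11), we have in both cases

$$
\eta\ge0,\qquad\tilde\zeta+\eta\ge0,\tag{12}
$$

and for a target

$$
\tilde\zeta+\eta=G_F\,\zeta\le\zeta.\tag{13}
$$

The function $\eta$ is continuous and bounded, and it vanishes for $X$ outside a fixed ball. Integrating (13), and using (9) and $\tilde w\ge0$, we obtain

$$
\int_0^\infty\!\!\int\eta\,dX\,d\theta\le\pi M(F)+\int\tilde w(0,X)\,dX<\infty .
$$

*Step 2: transport of the lost mass.* Define positive measures $\nu_\theta$ on $\mathbb R^n$ by

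$$
\int\psi\,d\nu_\theta=\int_0^\theta\!\!\int\psi\big(\Phi_{\sigma,\theta}(X)\big)\,\eta(\sigma,X)\,dX\,d\sigma .
$$

They are weakly continuous in $\theta$, and their masses and supports are uniformly bounded. Differentiating for $\psi\in C^1$ gives, in the weak sense,

$$
\partial_\theta\nu+\nabla\cdot(v\nu)=\eta,\qquad\nu_0=0.\tag{14}
$$

By dominated convergence, $\nu_\theta$ converges weakly as $\theta\to\infty$ to a positive measure $\nu_\infty$ carried by $\Pi$.

*Step 3: diffusion.* Let $H=e^{s\Delta_X}$, and set

$$
\hat w=H(\tilde w+\nu),\qquad \hat J=H(\tilde J+v\nu),\qquad \hat F=H\tilde F-4s\,\hat w .
$$

Gaussian convolution preserves bounds of the form $Ce^{-|X|}$. By (14), $\partial_\theta H\nu=H\eta-\nabla\cdot H(v\nu)$. Together with the properties of $\nu$, this gives (A1) and the convergence required in (A3). It also gives

$$
\hat\zeta=H(\tilde\zeta+\eta),\tag{15}
$$

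so (A4) follows from (12).

To compute $\hat m$, we use the Gaussian identity $H(X\mu)=X\,H\mu+2s\nabla H\mu$ and the relation $\partial_\theta\hat w=\hat\zeta-\nabla\cdot\hat J$. We find

$$
\begin{aligned}
\hat m_1&=X\hat w+2s\nabla\hat w-\tfrac12H\nabla\tilde F=H(\tilde m_1+X\nu),\\
\hat m_3&=X\cdot\hat J+2s\nabla\cdot\hat J+\tfrac12H\partial_\theta\tilde F-2s\hat\zeta
=H\big(\tilde m_3+(X\cdot v)\nu\big)-2s\hat\zeta .
\end{aligned}
$$

With the definitions of $\hat w$ and $\hat J$, this says

$$
\hat m=H\big(\tilde m+e(\theta,\cdot)\,\nu_\theta\big)+2s\,\hat\zeta\,e_* .
$$

The cone $\mathcal K_\theta$ is closed, convex and independent of $X$, so it contains $\hat m$. In particular $\hat w\ge0$, and hence $\hat F\le1$. This proves (A2).

At both ends, $\tilde m_1$ takes values in $\Pi$ and $\nu$ is carried by $\Pi$. So $\hat m_1\in\Pi$ there, which completes (A3).

Finally, $\hat F=H(\tilde F-4s\tilde w)-4sH\nu$. Applying Lemma 6 to $(\tilde F,\tilde w,\tilde J)$, we get

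$$
\hat F^\theta=e^{s\Delta}\tilde F^\theta-4s\,(H\nu_\theta)\big|_\Pi,\qquad\theta\in\{0,\infty\}.
$$

Since $\nu_0=0$ and $\nu_\infty\ge0$, this is (10). For a rim, $\nu$ vanishes identically. For a target, (9), (13) and (15) give $M(\hat F)\le M(F)$. ∎

### 2.5 Comparison of the two configurations

*Proof of Theorem 4.* Start from the admissible triple $(F_0,w_0,J_0)=(1,0,0)$, and apply Proposition 7 for $i=1,\dots,N$ to obtain $F_1,\dots,F_N$. Let $S_i'$ be the solution of (4) for the centers $\mathbf q'$ of Lemma 5. Each $G_i$ is nondecreasing in $F$, so induction gives

$$
F_i^0=S_i,\qquad F_i^\infty\le S_i' .
$$

Hence (5) for $\mathbf q'$ yields

$$
A(\mathbf q')\le\int(1-F_N^\infty)\,dx+\sum_{i\text{ rim}}\int g_i(|x-q_i'|^2)(1-F_{i-1}^\infty)\,dx .
$$

The same expression at $\theta=0$, with centers $p_i$, equals $A(\mathbf p)$.

For a rim, (10) is an equality at both ends. Its term in the sum is therefore $\int(1-F_{i-1}^\theta)\,dx-\int(1-F_i^\theta)\,dx$. Writing $M_i=M(F_i)$ and using $M_0=0$, we conclude that

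$$
A(\mathbf q')-A(\mathbf p)\le M_N-\sum_{i\text{ rim}}(M_i-M_{i-1})=\sum_{i\text{ target}}(M_i-M_{i-1})\le0 .
$$

Letting $\varepsilon\to0$ in Lemma 5, and using the continuity of $A$, we obtain $A(\mathbf q)\le A(\mathbf p)$. ∎

## 3. Time course of capture in a flat microdomain

A reflected particle in the slab is at position $(x+W_s,Z_s)$, where the vertical motion $Z$ is independent of the planar motion $W$. We condition on $Z$, and let

$$
I=\{s\in[0,t):Z_s=0\}
$$

be the set of times at which the particle touches the floor.

### 3.1 The laterally unbounded cleft

*Proof of Theorem 2(a).* We have $T<t$ if and only if $x+W_s\in B(p_i,a_i)$ for some $i$ and some $s\in I$. Choose finite sets $I_1\subset I_2\subset\cdots\subset I$ whose union is dense in $I$. The disks are open and $W$ is continuous, so $\{T<t\}$ is the increasing union of the corresponding events for the sets $I_k$.

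Apply Theorem 4 with one target for each pair $(i,s)$, $s\in I_k$. Repeating centers preserves the contraction property. Let $k\to\infty$ by monotone convergence, and average over $Z$. ∎

The proof uses only that the contact times are independent of $W$ and of the centers. They may even differ from one receptor to another. Part (a) therefore also holds with a vertical drift that depends only on height, and for receptors that open and close independently of the particle. It holds for partially reactive receptors as well. Their contact times form Poisson processes with intensities proportional to the local time of $Z$ at the floor, and their reactivities add on overlaps.

If the released particles form a Poisson process of density $\varrho$ on the plane at height $z$, the number captured before time $t$ is Poisson with mean $\varrho\,\mathcal N(t,z)$. So for every $k$, the time of the $k$-th capture is stochastically at least as large for $\mathbf q$ as for $\mathbf p$.

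### 3.2 The laterally open cylinder

*Proof of Theorem 2(b).* Fill the whole slab with active particles at unit density. An active particle that touches a receptor is counted and becomes inactive. It becomes active again when it enters the region $|x|>R$.

The total density remains one, and every particle outside the cylinder is active. The active particles inside the cylinder thus have concentration one initially and on the lateral boundary, and they are absorbed at the receptors. Hence $\mathcal U_{\mathbf p}(t)$ is the mean number of captures before time $t$, integrated over the starting point.

For one path, this number is the largest $\ell$ for which there are times

$$
s_1<s_1'<s_2<\dots<s_{\ell-1}'<s_\ell<t
$$

such that the particle is on a receptor at each $s_j\in I$, and $|x+W_{s_j'}|>R$ for each $j<\ell$. These conditions on the planar position are open. The number is therefore the increasing limit of the numbers obtained by restricting the $s_j$ to $I_k$ and the $s_j'$ to the multiples of $2^{-k}$.

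Each restricted number is the count of Section 2, with targets $B(p_i,a_i)$ and rims $B(0,R)$. By assumption, $(0,\mathbf q)$ is a contraction of $(0,\mathbf p)$. We apply Theorem 4, let $k\to\infty$, and average over $Z$ and its starting point. ∎

## 4. Mean time and conditional probability in a wide cylinder

We now prove Theorem 3. Let $K\subset\{|x|\le\rho\}$ be the union of the closed receptors. We use standard facts of potential theory, which apply after reflection across the faces of the slab. Circles are polar, and every point of $K$ is regular. In each problem below, the flux through $K$ is a finite positive measure, and the Green representation of the solution holds on all of $K$.

### 4.1 Equations for the flux

We consider three problems.

**The slab.** For $\lambda>0$, the function $u_\lambda=\mathbb E\,e^{-D\lambda^2T}$ equals one on $K$. It is the potential, for $-\Delta+\lambda^2$, of a measure on $K$ with mass

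$$
C_\lambda=\lambda^2\int u_\lambda=D\lambda^4\int_0^\infty e^{-D\lambda^2t}\int_0^h\mathcal N_{\mathbf p}(t,z)\,dz\,dt.\tag{16}
$$

**The closed cylinder.** The mean time, as a function of the starting point, is $\tau-\frac{|V|}D\mathcal G\mu$. Here $\mathcal G$ is the Neumann function with zero mean, and $\mu$ is a probability measure on $K$. Thus $\mathcal G\mu=D\tau/|V|$ on $K$.

**The open cylinder.** The probability to reach $K$ before the lateral boundary equals one on $K$. It is the Green potential of a measure on $K$, whose mass we call $C^R$. The Green function with pole at $(x,0)$ has integral $(R^2-|x|^2)/4$, so

$$
P=\frac{C^R}{4\pi h}\big(1+O(R^{-2})\big).\tag{17}
$$

### 4.2 Asymptotic expressions for the Green functions

Let $k_j=j\pi/h$ and

$$
k(r)=-\ln r+2\sum_{j\ge1}K_0(k_jr).
$$

Up to normalization, this is the strip kernel studied in [8]. For $x,x'\in K$ and $r=|x-x'|>0$, the three Green functions, multiplied by $2\pi h$, are respectively

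$$
k(r)+\ln\frac2\lambda-\gamma_E+o(1),\qquad k(r)+\ln R-\frac34+O(R^{-2}),\qquad k(r)+\ln R+O(R^{-2}).\tag{18}
$$

Here $\gamma_E$ is Euler's constant, and the errors are uniform in $x,x'$ as $\lambda\to0$ or $R\to\infty$.

To see this, expand in the vertical modes $\cos k_jz$. For the slab we obtain

$$
K_0(\lambda r)+2\sum_{j\ge1}K_0\Big(r\sqrt{k_j^2+\lambda^2}\Big).
$$

Since $uK_1(u)\le1$, the $j$-th Bessel function differs from $K_0(k_jr)$ by at most $\lambda^2/(2k_j^2)$. With the expansion of $K_0$ at zero, this gives the first expression.

For the closed and the open cylinder, the zero modes are, in complex notation,

$$
\ln\frac Rr-\ln\Big|1-\frac{x\bar x'}{R^2}\Big|+\frac{|x|^2+|x'|^2}{2R^2}-\frac34
\qquad\text{and}\qquad
\ln\frac Rr+\ln\Big|1-\frac{x\bar x'}{R^2}\Big| .
$$

By the maximum principle, the lateral boundary changes $K_0(k_jr)$ by at most

$$
K_1(k_j(R-\rho))\,\frac{I_0(k_j\rho)}{I_1(k_jR)}\qquad\text{and}\qquad K_0(k_j(R-\rho)),
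$$

respectively. The sums of these bounds over $j$ are exponentially small in $R$. This proves (18).

### 4.3 The effective radius

*Proof of Theorem 3.* Normalize each flux to a probability measure $\mu$. By (18), the potential $\int k(|x-x'|)\,d\mu(x')$ is constant on $K$ up to the errors stated there. The three constants are

$$
\alpha_\lambda=\frac{2\pi h}{C_\lambda}-\ln\frac2\lambda+\gamma_E,\qquad
\frac{2D\tau}{R^2}-\ln R+\frac34,\qquad
\frac{2\pi h}{C^R}-\ln R .
$$

Suppose that two probability measures on $K$ have potentials within $\epsilon$ and $\epsilon'$ of constants $\alpha$ and $\alpha'$. Integrating each potential against the other measure gives $|\alpha-\alpha'|\le\epsilon+\epsilon'$.

It follows that $\alpha_\lambda$ has a finite limit as $\lambda\to0$, which we define to be $-\ln a_{\rm eff}(\mathbf p)$. It also follows that the other two constants equal this limit up to $O(R^{-2})$. With (17), this proves (3).

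If $\mathbf q$ is a contraction of $\mathbf p$, then Theorem 2(a) and (16) give $C_\lambda(\mathbf q)\le C_\lambda(\mathbf p)$. Hence $\alpha_\lambda(\mathbf q)\ge\alpha_\lambda(\mathbf p)$ for all $\lambda$, and $a_{\rm eff}(\mathbf q)\le a_{\rm eff}(\mathbf p)$. ∎

For a single receptor, formula (1) corresponds to $a_{\rm eff}=a\exp\big(-\sqrt2\,\pi\,\tfrac ha\,a_0(\tfrac ha)\big)$.

## 5. Discussion and conclusion

For uniform release into a laterally unbounded cleft, bringing circular receptors pairwise closer never increases the mean number of particles captured before any given time. This holds for every cleft height, and for any number and sizes of receptors. By linearity, it also describes the mean response to a vesicle released at a uniformly random position. Reingruber and Holcman [16] found that transmission is efficient when release occurs opposite the receptors. Theorem 2 complements their finding: in this model, clustering can raise the mean number of captures only if the release sites are not uniform.

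Theorem 1 also has consequences outside the cleft. Let $U_{\mathbf p}=\bigcup_iB(p_i,r_i)\subset\mathbb R^2$. Taking a dense set of times gives the inequality for Wiener sausages,

$$
\mathbb E\big|U_{\mathbf q}+W[0,t]\big|\le\mathbb E\big|U_{\mathbf p}+W[0,t]\big|\qquad\text{for all }t\ge0 .
$$

In the same way, for a continuous planar path $\xi$ and a 1-Lipschitz map $f$ of the plane,

$$
\mathbb E\Big|\bigcup_{s\le t}B\big(f(\xi_s)+W_s,r\big)\Big|\le\mathbb E\Big|\bigcup_{s\le t}B\big(\xi_s+W_s,r\big)\Big| .
$$

For constant $f$, this is the planar case of the result of [15] that a drift cannot reduce the expected volume of the sausage.

The results have several limits. Receptors do not saturate, and we have not determined the cases of equality. The comparison of mean times in Theorem 3 is asymptotic. No exact comparison under all contractions can hold in a closed cylinder, since even a translation of one receptor changes the NET there. Finally, in dimension $d\ge3$ we have proved Theorem 4 only under hypothesis (H). Removing that hypothesis would settle the Kneser–Poulsen conjecture itself.
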